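# On the Hardness of Verifying BosonSampling and IQP Sampling against Quantum Samplers, Assuming Post-Quantum One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Cavalar, Goldin, Gray, Hiroka and Morimae studied identity testing when the unknown source is an efficient algorithm. They proved that every quantumly samplable distribution can be verified from polynomially many samples using a $\mathbf{PP}$ oracle. They also proved that one-way functions make every *classically* samplable distribution of high entropy unverifiable, and asked about the quantum case.

We prove the quantum lower bound for standard sampling-based advantage proposals. Assume that post-quantum one-way functions exist. For each distribution below, we construct a uniform polynomial-time quantum sampler that is at statistical distance $1-\mathsf{negl}(n)$ from it. Yet no polynomial-time quantum verifier that knows the instance can tell the two apart.

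- BosonSampling with any efficiently generated interferometer whose output modes have mean photon number at most a constant $\beta<1$. This includes Haar-random interferometers with $m\ge 2n$ modes.
- The two random IQP ensembles of Bremner, Montanaro and Shepherd.
- The one-clean-qubit model with all qubits measured, and two-dimensional random circuits of depth at most $n^{1/2-\Omega(1)}$.

The proofs rest on unconditional algorithms that choose polynomially many output symbols in advance and then sample the rest. For example, $\lfloor\sqrt n/3\rfloor$ output bits of a random IQP circuit from these ensembles can be postselected in quantum polynomial time, with negligible error.

## 1 Introduction

A device claims to perform BosonSampling and returns a list of outcomes. Certifying that its distribution is correct takes exponentially many samples [HKEG19]. However, the distributions that fool the tester in that lower bound need not be efficiently samplable.

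Cavalar, Goldin, Gray, Hiroka and Morimae [CGGHM25] showed that this matters. Against uniform polynomial-time sources, polynomially many samples suffice, and the test runs in $\mathbf{P}^{\mathbf{PP}}$. The only remaining obstacle is therefore computational.

Their lower bounds do not decide whether this obstacle is real for the four models that motivate their work: BosonSampling, IQP, one clean qubit, and random circuits. Their Theorem 1.8 gives *some* unverifiable quantum distribution, taken from a cryptographic primitive. Their Theorem 1.7 applies to every classical sampler of high entropy, but it works by replacing the sampler's coins with pseudorandom ones, and a BosonSampling device has no coins. They leave the quantum version of that theorem open [CGGHM25, Section 1.4]. We address it for the concrete models:

*Can the $\mathbf{PP}$ oracle be removed for the distributions that are actually proposed for quantum advantage?*

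### 1.1 Our Contributions

For most of these models we show that it cannot, unless post-quantum one-way functions (OWFs) fail to exist.

Call a sampling problem *forgeable* if some uniform quantum polynomial-time (QPT) algorithm, given the instance, samples a distribution with two properties:

1. Its statistical distance from the ideal distribution is $1-\mathsf{negl}(n)$.
2. No QPT verifier distinguishes it from the ideal distribution, given the instance and any polynomial number of samples.

The instance is generated honestly, once, and is shared by all samples. The forger is fixed before the verifier, so the verifier may know its code and run for much longer. For a uniformly generated sequence of instances, forgeability rules out selective verifiability, the weaker of the two notions in [CGGHM25].

**BosonSampling.** Call an interferometer with $n$ single-photon inputs *$\beta$-spread* if every output mode has mean photon number at most $\beta$.

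**Theorem 1.1.** *Assume that post-quantum OWFs exist, and fix $\beta<1$. BosonSampling is forgeable for every efficiently generated ensemble of interferometers that are $\beta$-spread with overwhelming probability.*

The ensemble may be deterministic. Haar-random interferometers with $2n\le m\le\mathrm{poly}(n)$ modes also qualify. No conjecture about permanents or anticoncentration is used.

**IQP circuits.** We consider IQP circuits whose diagonal part consists of $T$, $CS$ and $CCZ$ gates. An ensemble is *$CZ$-invariant* if inserting any fixed $CZ$ gate leaves its distribution unchanged. Both ensembles of [BMS16], random complete-graph Ising models and random cubic polynomials, have this property.

**Theorem 1.2.** *Assume that post-quantum OWFs exist. IQP sampling is forgeable for every efficiently generated $CZ$-invariant ensemble of such circuits.*

**The remaining two models.** These follow from simpler arguments.

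**Theorem 1.3.** *Assume that post-quantum OWFs exist. The following are forgeable:*

1. *The one-clean-qubit model with all qubits measured, for any efficiently generated circuits.*
2. *Circuits of Haar-random nearest-neighbour gates on a square grid, of depth at most $n^{1/2-\delta}$ for a constant $\delta>0$.*

Some cryptographic assumption is needed for uniformly generated instances. The revised version of the source paper shows that every QPT-samplable distribution is QPT-verifiable if infinitely-often one-way puzzles do not exist [CGG+, Theorem 1.5].

**Unconditional consequences.** Fixing $k$ output bits of a generic circuit by rejection sampling or amplitude amplification costs $2^{\Omega(k)}$. Dense random IQP circuits allow much more.

**Theorem 1.4.** *Let $k=\lfloor\sqrt n/3\rfloor$. There is a QPT algorithm such that the following holds with probability at least $1-2^{-k}$ over a circuit from any $CZ$-invariant ensemble. For every $r\in\{0,1\}^k$, given the circuit and $r$, the algorithm samples the output distribution conditioned on the prefix $r$, with statistical error $O(2^{-k/2})$.*

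**Corollary 1.5.** *For such an ensemble, a QPT device that shares $k$ random bits with an eavesdropper can return a sample whose first $k$ bits she knows in advance. The joint distribution of the circuit and the sample is $2^{-\Omega(\sqrt n)}$-close to ideal.*

For Fourier sampling of a random *oracle*, a near-ideal cross-entropy score certifies $n-O(\log n)$ bits of smooth min-entropy against an eavesdropper [BEM26]. By Corollary 1.5, no test on the samples certifies this much when the oracle is replaced by an explicit random cubic polynomial.

**Scope.** Our forgers use a universal quantum computer. We rule out verifying the *distribution*, and make no claim about tests that only need to reject classical devices. We do not settle deep random circuits or general high-entropy quantum samplers.

### 1.2 Technical Overview

**Steering.** We rewrite each sampler so that it takes classical coins $r$. Uniform coins give the ideal distribution, while each fixed $r$ confines the output to a set of ideal probability $2^{-k}$, with $k=n^{\Omega(1)}$.

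The pseudorandom generator argument of [CGGHM25, Theorem 1.7] then applies. A seed of length $k/2$ confines the output to a set of ideal probability $2^{-k/2}$, and no efficient verifier notices. The work lies in finding these coins.

**Choosing photons.** Suppose that $k$ photons are detected in modes $j_1,\dots,j_k$. The other photons behave as if the input had $k$ holes, placed in superposition with amplitudes given by $k\times k$ permanents. Those permanents are also the output amplitudes of a second experiment, with only $k$ photons, whose matrix is the transpose of the chosen rows after normalization. We run that experiment coherently and exchange photons with holes.

This succeeds with constant probability when the chosen rows are nearly orthogonal. For small $k$, typical rows are nearly orthogonal in every interferometer. The exceptional probability is only inverse polynomial, which a verifier could detect. We make it negligible by considering many blocks of photons and using Karp–Luby union sampling [KL83].

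**Choosing IQP outcomes.** We measure the first $k$ qubits early and obtain some $y$ in place of the desired $r$. The state of the other qubits depends on $y$ only through $y+Q(z)$, where $Q$ is a quadratic map. We find a subspace on whose cosets $Q$ is affine, as in algorithms for underdetermined quadratic systems [KPG99]. Moving within these cosets shifts $Q$ by $y+r$. This corrects the outcome, much as byproducts are corrected in gate teleportation [GC99].

### 1.3 Related Works

**Hardness of certification.** The lower bound of [HKEG19] allows inefficient sources. Aaronson and Arkhipov [AA14], partly reporting an observation of Brandão, give mock-ups of BosonSampling that fool circuits of a fixed polynomial size. Those mock-ups depend on the size bound. They ask whether a single efficient classical sampler can fool all polynomial-time tests. Theorem 1.1 achieves this order of quantifiers with a quantum sampler that is statistically far from the target.

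Stilck França and García-Patrón [SG22] show that efficient distinguishing functions for random circuits would yield a classical simulation. Their polynomial-time conclusion concerns classical single-sample statistics with advantage $\Omega(1/\log n)$, and it gives a lower bound under sampling-hardness conjectures. It covers deep circuits, which our results do not. Our bounds cover arbitrary quantum tests on many samples, with any inverse-polynomial advantage, and assume only OWFs.

**Other verification models.** Verification is possible with trusted measurements of the optical state [CGKM21] or with a cryptographic protocol [KKR26]. Our verifier receives only the classical samples.

**Techniques.** The marginal formula in Lemma 4.2 is due to Clifford and Clifford [CC18], who use it in an exponential-time classical sampler. Embedding a contraction in an interferometer appears in [AA11]. Disjoint light cones were used to spoof cross-entropy tests in [BCG21]. Steering is related to steganography by rejection sampling [HLvA02], which embeds logarithmically many bits per sample.

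### 1.4 Open Problems

Can deep random circuits be forged assuming only OWFs? The query bounds of [BEM26] suggest that steering them would have to exploit their gates. It is also open whether $\Omega(n)$ bits of a random IQP circuit can be postselected, and whether the forgers can be made classical.

## 2 Preliminaries

### 2.1 Notations

We write $\Delta$ for statistical distance, $U_\ell$ for the uniform distribution on $\{0,1\}^\ell$, and $\mathcal D(Z)$ for the probability of a set $Z$ under $\mathcal D$. For a matrix $C$, a list $y$ of rows and a set $S$ of columns, $C_{y,S}$ is the corresponding submatrix. Rows may repeat, and we omit $S$ when all columns are used.

Matrices in instances have entries in $\mathbb Q[i]$. Haar-random unitaries are rounded to such unitaries within $2^{-n}$. Our algorithms implement gates and biased coins with error $2^{-n}$. These errors have negligible total effect, and we suppress them.

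### 2.2 Cryptography

A post-quantum OWF is a classically polynomial-time computable function that every QPT algorithm inverts with only negligible probability.

**Theorem 2.1** ([HILL99]; see [Zha12] for quantum adversaries). *If post-quantum OWFs exist, then for every rational $\delta>0$ and polynomial $\ell$ there is a polynomial-time generator $G_n:\{0,1\}^{\lfloor n^\delta/2\rfloor}\to\{0,1\}^{\ell(n)}$ whose output is QPT-indistinguishable from $U_{\ell(n)}$.*

By a hybrid argument, the same holds for polynomially many independent outputs.

### 2.3 Linear Optics

Let $|1_S\rangle$ be the state with one photon in each mode of $S$ and none elsewhere.

**Fact 2.2** ([AA11]). *A matrix $C$ with orthonormal columns induces an isometry on $q$-photon states. On input $|1_S\rangle$, the outcome with occupation numbers $(s_j)$ has amplitude $\mathrm{Per}(C_{y,S})/\sqrt{\prod_j s_j!}$, where $y$ lists each $j$ exactly $s_j$ times. For polynomially many photons and modes, a quantum computer that stores occupation numbers implements this isometry in polynomial time.*

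Suppose we apply $C$ to $\sum_{|S|=q}\alpha_S|1_S\rangle$, measure, and list the photons in uniformly random order. By Fact 2.2, we obtain the list $y$ with probability
$$\frac1{q!}\Big|\sum_S\alpha_S\,\mathrm{Per}(C_{y,S})\Big|^2. \tag{1}$$

## 3 Definition of Forging and Steering

A *sampling problem* consists of a QPT algorithm $(I,\tau)\leftarrow\mathsf{Inst}(1^n)$ and QPT-samplable distributions $\mathcal D_I$. Here $I$ is the public instance, and $\tau$ is a possibly empty string given only to the verifier. All algorithms also receive $1^n$.

**Definition 3.1 (Forgeability).** A sampling problem is *forgeable* if a uniform QPT algorithm $\mathcal A$ satisfies both conditions below.

**Statistically far:** $\mathbb E_I\,\Delta(\mathcal A(I),\mathcal D_I)\ge1-\mathsf{negl}(n)$.

**Computationally indistinguishable:** For every QPT algorithm $\mathsf{Ver}$ and polynomial $s$,
$$\big|\Pr[\top\leftarrow\mathsf{Ver}(I,\tau,\mathcal A(I)^{\otimes s})]-\Pr[\top\leftarrow\mathsf{Ver}(I,\tau,\mathcal D_I^{\otimes s})]\big|\le\mathsf{negl}(n).$$

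Selective verifiability [CGGHM25, Definition 4.1] requires a verifier for every polynomial $t$, distance $\epsilon$ and constant $c$. The verifier must accept ideal samples with probability at least $1-n^{-c}$. It must accept independent samples from any uniform $t$-time quantum sampler at distance at least $\epsilon$ with probability at most $n^{-c}$.

When $\mathsf{Inst}$ is deterministic, a forger defeats every QPT verifier for $\epsilon=1/2$, $c=1$, and $t$ equal to its own running time. For random instances, it does so on average over the instance.

**Definition 3.2 (Steerability).** A sampling problem is *$\kappa$-steerable* if there are a polynomial $\ell$, a uniform QPT algorithm $\mathsf{Steer}(I,r)$ with $r\in\{0,1\}^{\ell(n)}$, sets $Z(I,r)$, and a negligible function $\nu$, such that both conditions below hold with probability at least $1-\nu$ over $I$. The algorithm may output $\bot$.

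**Faithfulness:** $\Delta(\mathsf{Steer}(I,U_\ell),\mathcal D_I)\le\nu$.

**Confinement:** For every $r$,
$$\mathcal D_I(Z(I,r))\le2^{-\kappa}\qquad\text{and}\qquad\Pr[\mathsf{Steer}(I,r)\in Z(I,r)\cup\{\bot\}]\ge1-\nu.$$

**Lemma 3.3.** *If post-quantum OWFs exist, then every $n^{\Omega(1)}$-steerable sampling problem is forgeable.*

*Proof.* Choose a rational $\delta>0$ with $\kappa\ge n^\delta$ for large $n$, and take $G_n$ from Theorem 2.1. Let $\mathcal A_0(I)$ draw a fresh seed $\sigma$ and run $\mathsf{Steer}(I,G_n(\sigma))$. Let $\mathcal A$ be the same algorithm with $\bot$ replaced by a fixed outcome.

**Computationally indistinguishable:** Consider the following distinguisher for $G_n$. Given $r_1,\dots,r_s$, it draws $(I,\tau)$, computes $x_i\leftarrow\mathsf{Steer}(I,r_i)$, and runs $\mathsf{Ver}$. Pseudorandom inputs produce $\mathcal A_0(I)^{\otimes s}$. Uniform inputs produce the ideal experiment, up to statistical distance $(s+1)\nu$. Hence $\mathcal A_0$ is indistinguishable from $\mathcal D_I$.

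In particular, $\mathcal A_0$ outputs $\bot$ with negligible probability, since this event can be tested. So $\mathcal A$ is indistinguishable from $\mathcal D_I$ as well.

**Statistically far:** Let $Z_I=\bigcup_\sigma Z(I,G_n(\sigma))$. Whenever confinement holds, $\mathcal D_I(Z_I)\le2^{-n^\delta/2}$, and $\mathcal A_0(I)$ lands in $Z_I\cup\{\bot\}$ with probability at least $1-\nu$. Therefore
$$\mathbb E_I\,\Delta(\mathcal A(I),\mathcal D_I)\ge1-2\nu-\Pr[\mathcal A_0(I)=\bot]-2^{-n^\delta/2}=1-\mathsf{negl}(n).\qquad\square$$

*Remark 3.4.* If the generator is secure against non-uniform quantum circuits, the distinguisher can take $(I,\tau)$ as advice. Then $\mathsf{Inst}$ need not be efficient, and $\tau$ may be any polynomial-length result of unbounded preprocessing of $I$.

The rest of the paper uses no computational assumption.

## 4 BosonSampling

An instance is an $m\times n$ matrix $W$ with orthonormal columns, where $m\le\mathrm{poly}(n)$. Let $u_1,\dots,u_m$ be its rows. We delete zero rows, since those modes are never occupied. The mean photon number of mode $j$ is $\|u_j\|^2$, so $W$ is $\beta$-spread when $\|u_j\|^2\le\beta$ for all $j$.

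By (1), the randomly ordered list of output photons has distribution
$$P(y)=|\mathrm{Per}(W_y)|^2/n!,\qquad y\in[m]^n.$$
This is invariant under permuting the positions of $y$. The BosonSampling distribution $\mathcal D_W$ is the distribution of the multiset of entries of $y$.

**Theorem 4.1.** *Fix $\beta<1$. If $W$ is $\beta$-spread with overwhelming probability, then BosonSampling is $\Omega(n^{1/6})$-steerable.*

Together with Lemma 3.3, this gives Theorem 1.1. For Haar-random $W$, each $\|u_j\|^2$ is distributed as $X/(X+Y)$, where $X$ and $Y$ are sums of $n$ and $m-n$ independent exponential variables of mean one. If $m\ge2n$, then $X\le3n/2$ and $Y\ge n/2$ except with probability $e^{-\Omega(n)}$. By a union bound, $W$ is $3/4$-spread with overwhelming probability.

**Notations.** Put $k=\lfloor n^{1/6}/2\rfloor$, $v_j=u_j/\|u_j\|$ and $\pi(j)=\|u_j\|^2/n$. Then $\pi$ is a probability distribution, and
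$$\mathbb E_{j,j'\leftarrow\pi}|\langle v_j,v_{j'}\rangle|^2=\frac{\|WW^\dagger\|_F^2}{n^2}=\frac1n. \tag{2}$$
For $J=(j_1,\dots,j_q)$, let $V_J$ be the matrix with rows $v_{j_1},\dots,v_{j_q}$. Define
$$|\phi_J\rangle=\sum_{S\subseteq[n],\,|S|=q}\mathrm{Per}(V_{J,S})\,|1_{[n]\setminus S}\rangle,\qquad c_q=\frac{n^q(n-q)!}{n!}.$$
We have $1\le c_q\le2$ whenever $q^2\le n$.

Call $J\in[m]^k$ *good* if
$$F(J):=\sum_{a\ne b}|\langle v_{j_a},v_{j_b}\rangle|^2\le k^{-2}.$$
Since $F(J)$ is rational, goodness is decidable in polynomial time. The entries of a good $J$ are distinct. Split the first $k^2$ positions of $y\in[m]^n$ into $k$ blocks of length $k$, and let $g(y)$ be the number of good blocks.

The proof of Theorem 4.1 uses three lemmas.

**Lemma 4.2 (Completing a partial outcome).** *Let $J\in[m]^q$. For $J'\in[m]^{n-q}$, let $R_J(J')$ be the weight (1) of $J'$ when $W$ is applied to the unnormalized vector $\phi_J$. Then*
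$$P(J,J')=c_q\,\pi^{\otimes q}(J)\,R_J(J').$$
*Consequently, the marginal of $P$ on any $q$ positions satisfies*
$$P_q(J)=c_q\,\pi^{\otimes q}(J)\,\|\phi_J\|^2\le c_q\,q!\,\pi^{\otimes q}(J).$$

*Proof.* Laplace expansion along the first $q$ rows gives
$$\mathrm{Per}(W_{(J,J')})=\prod_{a=1}^q\|u_{j_a}\|\cdot\sum_{|S|=q}\mathrm{Per}(V_{J,S})\,\mathrm{Per}(W_{J',[n]\setminus S}).$$
The square of the product is $n^q\pi^{\otimes q}(J)$. By (1), the squared modulus of the sum is $(n-q)!\,R_J(J')$. This proves the first identity.

Since $W$ induces an isometry, $\sum_{J'}R_J(J')=\|\phi_J\|^2$. Finally, Cauchy–Schwarz applied to each permanent gives
$$\|\phi_J\|^2\le q!\sum_{i_1,\dots,i_q\text{ distinct}}\ \prod_a|(v_{j_a})_{i_a}|^2\le q!.\qquad\square$$

**Lemma 4.3 (Preparing the holes).** *There is a QPT procedure that, given a good $J$, reports success or failure, and whose unnormalized state on success is $(1+1/k)^{-k/2}|\phi_J\rangle$. In particular, $\|\phi_J\|^2\le e$.*

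*Proof.* We have $\|V_JV_J^\dagger-\mathbb I\|\le\sqrt{F(J)}\le1/k$. Hence the $n\times k$ matrix $C=V_J^{T}/\sqrt{1+1/k}$ has norm at most one, and
$$\begin{pmatrix}C\\ (\mathbb I-C^\dagger C)^{1/2}\end{pmatrix}$$
has orthonormal columns. Apply this interferometer to $|1_{[k]}\rangle$.

Next, perform a two-outcome projective measurement. It reports success if the last $k$ modes are empty and each of the first $n$ modes holds at most one photon. By Fact 2.2, the state on success is
$$(1+1/k)^{-k/2}\sum_{|S|=k}\mathrm{Per}(V_{J,S})\,|1_S\rangle.$$
Now exchange the occupation numbers $0$ and $1$ in each of the first $n$ modes. This gives the claimed state. Its squared norm is a probability, so $\|\phi_J\|^2\le(1+1/k)^k\le e$. $\square$

**Lemma 4.4 (Some block is good).** $\Pr_{y\leftarrow P}[g(y)=0]\le2^{-k}$.

*Proof.* Let $J_1,\dots,J_k$ be the blocks of $y$. If none is good, then $\prod_b k^2F(J_b)\ge1$. So the probability is at most $k^{2k}\,\mathbb E\prod_bF(J_b)$.

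Expand the product into at most $k^{2k}$ terms. Each term is a product of $k$ squared inner products that involve $2k$ distinct positions. Lemma 4.2 gives $P_{2k}\le2\,(2k)!\,\pi^{\otimes2k}$ pointwise. By (2), each term therefore has expectation at most $2\,(2k)!\,n^{-k}$. Using $(2k)!\le(4k^2)^k$, the total is at most
$$2\,(4k^6/n)^k\le2\cdot16^{-k}\le2^{-k}.\qquad\square$$

*Proof of Theorem 4.1.* Fix a $\beta$-spread $W$.

**Construction:** The algorithm $\mathsf{Steer}(W,r)$ uses $r$ to draw $n$ independent proposals from $\pi^{\otimes k}$. It runs the following trial on each proposal $J$ and returns the first successful result. If all trials fail, it returns $\bot$.

1. If $J$ is not good, fail.
2. Run the procedure of Lemma 4.3, and fail if it fails.
3. Apply $W$, measure, and list the $n-k$ photons in random order as $J'$. Set $y=(J,J')$.
4. With probability $1/g(y)$, return the multiset of $y$. Otherwise, fail.

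Steps 2–4 use fresh randomness. Note that $g(y)\ge1$, because the first block of $y$ is $J$.

**Faithfulness:** Put $\gamma=c_k^{-1}(1+1/k)^{-k}\ge1/6$. By Lemmas 4.2 and 4.3, a trial with $J\leftarrow\pi^{\otimes k}$ succeeds with the list $y$ with probability
$$\gamma\,P(y)\,\frac{\mathbf 1[\text{block }1\text{ of }y\text{ is good}]}{g(y)},$$
where $0/0$ is read as $0$.

Fix a multiset $x$ and sum this expression over all orderings $y$ of $x$. Swapping blocks $1$ and $b$ preserves $P(y)$, $g(y)$ and $x$. The sum is thus unchanged if block $1$ is replaced by block $b$. Averaging over $b\in[k]$, a trial returns $x$ with probability
$$\frac\gamma k\Pr_{y\leftarrow P}[\,y\text{ has multiset }x\text{ and }g(y)\ge1\,].$$

By Lemma 4.4, a trial succeeds with probability at least $1/(12k)$, and its output conditioned on success is within $2^{-k}$ of $\mathcal D_W$. All $n$ trials fail with probability at most $e^{-n/(12k)}$.

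**Confinement:** Let $Z(W,r)$ be the set of multisets that contain all entries of at least one good proposal. Every output other than $\bot$ lies in this set.

Fix a good $J$. If $y$ contains all entries of $J$, then $J$ appears at some ordered tuple of $k$ distinct positions. By Lemmas 4.2 and 4.3, this has probability at most
$$\frac{n!}{(n-k)!}\,P_k(J)=\|\phi_J\|^2\prod_{a=1}^k\|u_{j_a}\|^2\le e\beta^k.$$
Thus $\mathcal D_W(Z(W,r))\le en\beta^k=2^{-\Omega(n^{1/6})}$. $\square$

## 5 IQP Sampling

Let $\omega=e^{i\pi/4}$. A product of $T$, $CS$ and $CCZ$ gates multiplies $|z\rangle$ by $\omega^{f(z)}$, where
$$f(z)=\sum_it_iz_i+\sum_{i<j}(2w_{ij}+4h_{ij})z_iz_j+4\sum_{i<j<l}c_{ijl}z_iz_jz_l\pmod8,$$
with $t_i\in\mathbb Z_8$ and $w_{ij},h_{ij},c_{ijl}\in\{0,1\}$. The instance is $f$, and
$$\mathcal D_f(x)=\Big|2^{-n}\sum_z\omega^{f(z)}(-1)^{x\cdot z}\Big|^2.$$

A $CZ$ gate flips one bit $h_{ij}$. So $CZ$-invariance says that $h$ is uniform and independent of $(t,w,c)$. In the Ising ensemble of [BMS16], $c=0$ and $(t,w,h)$ is uniform. In the cubic ensemble, $w=0$, and the values $t_i\in\{0,4\}$, $h_{ij}$ and $c_{ijl}$ are uniform and independent.

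Throughout this section, $k=\lfloor\sqrt n/3\rfloor$.

**Theorem 5.1.** *For every $CZ$-invariant ensemble, IQP sampling is $(k-1)$-steerable, by an algorithm that also satisfies Theorem 1.4.*

Together with Lemma 3.3, this gives Theorem 1.2.

**Notations.** Write the variables as $(a,z)\in\mathbb F_2^k\times\mathbb F_2^{n-k}$. Below, $i,i'\le k$ and $j,l>k$. Define, over $\mathbb F_2$,
$$L_i(z)=\sum_jw_{ij}z_j,\qquad L_{ii'}(z)=\sum_jc_{ii'j}z_j\quad(i<i'),$$
$$Q_i(z)=\sum_jh_{ij}z_j+\sum_{j<l}(c_{ijl}+w_{ij}w_{il})z_jz_l.$$
Let $L$ collect these $k(k+1)/2$ linear forms, and let $Q=(Q_1,\dots,Q_k)$.

Every integer $N\ge0$ satisfies $N\equiv(N\bmod2)+2\binom N2\pmod4$. Applying this to the integer sums $\sum_jw_{ij}z_j$ gives
$$\omega^{f(a,z)}=\omega^{f(0,z)}\,\Phi(a,L(z))\,(-1)^{a\cdot Q(z)}, \tag{3}$$
where the values of $L$ are read as integers in $\{0,1\}$ and
$$\Phi(a,L)=\omega^{f(a,0)+2\sum_ia_iL_i+4\sum_{i<i'}a_ia_{i'}L_{ii'}}.$$

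The next lemma supplies the correction.

**Lemma 5.2 (Shifting $Q$).** *For every $f$ there are a set $\mathcal R\subseteq\mathbb F_2^{n-k}$ and involutions $\sigma_d$ of $\mathbb F_2^{n-k}$, indexed by $d\in\mathbb F_2^k$, with the following properties.*

1. *The value $\sigma_d(z)$ is computable from $(f,d,z)$ in polynomial time.*
2. *For $z\in\mathcal R$, we have $\sigma_d(z)\in\mathcal R$, $L(\sigma_d(z))=L(z)$ and $Q(\sigma_d(z))=Q(z)+d$.*
3. *With probability at least $1-2^{-k}$ over $f$, the fraction $\eta$ of points outside $\mathcal R$ is at most $2^{-2k}$.*

*Proof.* The map $B(z,v)=Q(z+v)+Q(z)+Q(v)$ is bilinear and symmetric, and $B(v,v)=0$. Neither $B$ nor $L$ depends on $h$.

We choose linearly independent vectors $b_1,\dots,b_{4k}\in\ker L$ such that $B$ vanishes on every pair. Each new vector must satisfy at most $k(k+1)/2+k(4k-1)$ homogeneous linear equations. Since $n\ge9k^2$, the solution space has dimension at least
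$$n-k-\tfrac{k(k+1)}2-k(4k-1)\ge4k.$$
Gaussian elimination therefore finds a solution outside the span of the earlier vectors. Let $V$ be the span of all $4k$ vectors. It is determined by $B$ and $L$, so it is independent of $h$.

Define $M_z:V\to\mathbb F_2^k$ by
$$M_z(v)=Q(z+v)+Q(z)=Q(v)+B(z,v).$$
Because $B$ vanishes on $V\times V$, the map $M_z$ is linear, and $M_{z+v}=M_z$ for all $v\in V$.

Let $\mathcal R$ be the set of $z$ for which $M_z$ is surjective. For $z\in\mathcal R$, use a fixed deterministic elimination rule to solve $M_z(v)=d$, and set $\sigma_d(z)=z+v$. For $z\notin\mathcal R$, set $\sigma_d(z)=z$. The rule selects the same $v$ at $z$ and at $z+v$, so $\sigma_d$ is an involution. Items 1 and 2 follow.

For item 3, fix $z$ and $(t,w,c)$. Then $M_z$ is a fixed linear map plus the restriction to $V$ of the uniformly random map $v\mapsto(\sum_jh_{ij}v_j)_i$. So $M_z$ is a uniformly random $k\times4k$ matrix. Its rows are dependent with probability at most $2^k\cdot2^{-4k}$. Hence $\mathbb E\,\eta\le2^{-3k}$, and Markov's inequality completes the proof. $\square$

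*Proof of Theorems 5.1 and 1.4.* Fix an $f$ with $\eta\le2^{-2k}$.

**Construction:** For $r\in\{0,1\}^k$, the algorithm $\mathsf{Steer}(f,r)$ works as follows.

1. Prepare $2^{-n/2}\sum_{a,z}\omega^{f(a,z)-f(0,z)}|a\rangle|z\rangle$.
2. Apply Hadamard gates to the first register and measure it, obtaining $y$.
3. Apply $|z\rangle\mapsto|\sigma_{y+r}(z)\rangle$.
4. Apply the phase $\omega^{f(0,z)}$, apply Hadamard gates, and measure, obtaining $x'$.
5. Output $(r,x')$.

Step 3 is an efficient unitary, because the permutation and its inverse are both efficiently computable.

**Conditional distribution:** Let $\widehat\Phi(y,L)=2^{-k}\sum_a\Phi(a,L)(-1)^{a\cdot y}$. By (3), the unnormalized state after step 2 is
$$|\psi_y\rangle=2^{-(n-k)/2}\sum_z\widehat\Phi(y+Q(z),L(z))\,|z\rangle.$$
The honest circuit consists of steps 1, 2 and 4, with output $(y,x')$. Thus $\mathcal D_f$ gives the prefix $r$ probability $\|\psi_r\|^2$. Its conditional distribution is obtained by applying step 4 to $\psi_r/\|\psi_r\|$.

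Write $\psi_y=\psi_y'+\psi_y''$, where the two parts are supported inside and outside $\mathcal R$, respectively. Parseval's identity gives $\sum_y|\widehat\Phi(y,L)|^2=1$, so $\sum_y\|\psi''_y\|^2=\eta$.

For $z\in\mathcal R$, Lemma 5.2 gives $r+Q(\sigma_{y+r}(z))=y+Q(z)$ and $L(\sigma_{y+r}(z))=L(z)$. Therefore
$$\sigma_{y+r}\,\psi'_y=\psi'_r\qquad\text{for all }y,r. \tag{4}$$
In particular, every $\psi'_y$ has squared norm $(1-\eta)2^{-k}$.

Let $\xi=\psi'_r/\|\psi'_r\|$. We compare both the steered state and the ideal state with $\xi$.

- Let $\rho$ be the state after step 3, averaged over $y$. The permutation $\sigma_{y+r}$ preserves the complement of $\mathcal R$, so (4) gives $\langle\xi|\rho|\xi\rangle=1-\eta$. Hence $\rho$ is within trace distance $\sqrt\eta\le2^{-k}$ of $\xi$.
- The state $\psi_r/\|\psi_r\|$ is at trace distance $\|\psi''_r\|/\|\psi_r\|\le\sqrt{\eta2^k/(1-\eta)}\le2^{(1-k)/2}$ from $\xi$.

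So $\mathsf{Steer}(f,r)$ is within $3\cdot2^{-k/2}$ of the conditional distribution, for every $r$. This proves Theorem 1.4.

**Faithfulness:** Every prefix has ideal probability at least $(1-\eta)2^{-k}$, so the ideal prefix is within $\eta$ of uniform. It follows that
$$\Delta(\mathsf{Steer}(f,U_k),\mathcal D_f)\le\eta+3\cdot2^{-k/2}.$$

**Confinement:** Let $Z(f,r)$ be the set of strings with prefix $r$. It contains every output, and its ideal probability is at most $2^{-k}+\eta\le2^{1-k}$. $\square$

*Proof of Corollary 1.5.* The device and the eavesdropper share $r\leftarrow U_k$ before $f$ is drawn. The device returns $\mathsf{Steer}(f,r)$, which begins with $r$. By the faithfulness bound and Lemma 5.2, the pair consisting of $f$ and the sample is within $2^{-k}+2^{-2k}+3\cdot2^{-k/2}$ of ideal. $\square$

## 6 One Clean Qubit and Random Circuits

Theorem 1.3 follows from Lemma 3.3 and the two theorems of this section.

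### 6.1 The One-Clean-Qubit Model

The instance is an $n$-qubit circuit $C$. It acts on $|0\rangle\langle0|\otimes\mathbb I/2^{n-1}$, and all qubits are measured, as in [Mor17]. Thus
$$\mathcal D_C(x)=2^{1-n}\,\|(\langle0|\otimes\mathbb I)\,C^\dagger|x\rangle\|^2.$$

**Theorem 6.1.** *This sampling problem is $(n-\log_2n-1)$-steerable.*

*Proof.* Parse $r$ as $n$ strings $x_1,\dots,x_n\in\{0,1\}^n$. For each $i$, prepare $C^\dagger|x_i\rangle$ and measure its first qubit. Output the first $x_i$ that gives $0$, or $\bot$ if none does.

For uniform $r$, each trial returns $x$ with probability $\mathcal D_C(x)/2$. The output is therefore within $2^{-n}$ of $\mathcal D_C$. The set $Z(C,r)=\{x_1,\dots,x_n\}$ has ideal probability at most $n2^{1-n}$. $\square$

### 6.2 Random Circuits on a Grid

Fix an efficiently constructible depth-$d$ arrangement of nearest-neighbour two-qubit gates on a grid of side $\lfloor\sqrt n\rfloor$, in which every qubit meets a gate. The instance $C$ assigns an independent Haar-random unitary to each gate. The distribution $\mathcal D_C$ results from measuring $C|0\cdots0\rangle$.

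**Theorem 6.2.** *If $d\le n^{1/2-\delta}$ for a constant $\delta>0$, then this sampling problem is $\Omega(n/d^2)$-steerable.*

*Proof.* Mark $k=\Omega(n/d^2)$ qubits at pairwise distance greater than $2d$, and number them $1,\dots,k$. Their backward light cones are disjoint. We can apply the gates of these cones first, and the remaining gates do not touch the marked qubits. In particular, the marked output bits are independent for each fixed $C$.

Let $p_i$ be the probability that marked bit $i$ is $0$. The last gate on that qubit is Haar-random and independent of its input state. For a pure input, $p_i$ has the $\mathrm{Beta}(2,2)$ distribution, with mean $1/2$ and variance $1/20$. By convexity, $\mathbb E(p_i-1/2)^2\le1/20$ for mixed inputs too. Chebyshev's inequality gives
$$\Pr_C\big[p_i\in[\tfrac14,\tfrac34]\big]\ge\tfrac15. \tag{5}$$
These events are independent, since they depend on disjoint sets of gates.

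**Construction:** Let $N=2^{\lceil\log_2n\rceil+4}$. Parse $r$ as $(r_1,\dots,r_k)\in[N]^k$, and put $T=\{i:r_i\le N/16\}$.

1. For each $i$, run $N$ copies of cone $i$ and measure the marked qubit in each. Let $\hat p_i$ be the fraction of zeros.
2. Sort these copies with the zeros first, and keep the copy in position $r_i$.
3. If fewer than $k/100$ indices $i\in T$ have $\hat p_i\in[\frac3{16},\frac{13}{16}]$, output $\bot$.
4. Otherwise, add the qubits outside the cones in state $|0\rangle$, apply the remaining gates, and measure.

Let $E$ be the event that $|\hat p_i-p_i|\le1/32$ for all $i$. By Hoeffding's inequality, $E$ has probability $1-e^{-\Omega(n)}$ for every $C$ and $r$.

**Faithfulness:** A uniform position in the sorted list selects a uniform copy, independently of the measurement outcomes. Without step 3, the output for uniform $r$ would therefore be exactly $\mathcal D_C$.

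By (5), each $i$ independently satisfies both $i\in T$ and $p_i\in[\frac14,\frac34]$ with probability at least $1/80$. At least $k/100$ indices do so, except with probability $e^{-\Omega(k)}$ over $(C,r)$. In that case step 3 does not abort on $E$. By Markov's inequality, the abort probability is negligible for all but a negligible fraction of circuits.

**Confinement:** Let $K=\{i\in T:p_i\in[\frac18,\frac78]\}$. If $|K|\ge k/100$, let $Z(C,r)$ be the set of strings that are $0$ on $K$. Otherwise, let it be empty. By independence of the marked bits, $\mathcal D_C(Z(C,r))\le(7/8)^{k/100}$.

Suppose that $E$ holds and step 3 does not abort. Every index counted in step 3 then belongs to $K$, so $|K|\ge k/100$. Every $i\in K$ has $\hat p_i\ge3/32>r_i/N$, so its kept copy shows $0$. The output thus lies in $Z(C,r)$. $\square$

## References

[AA11] S. Aaronson and A. Arkhipov. The computational complexity of linear optics. STOC 2011.

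[AA14] S. Aaronson and A. Arkhipov. BosonSampling is far from uniform. *Quantum Information & Computation*, 2014. arXiv:1309.7460.

[BCG21] B. Barak, C.-N. Chou, and X. Gao. Spoofing linear cross-entropy benchmarking in shallow quantum circuits. ITCS 2021.

[BEM26] K. Bhateja, M. Esmaili, and A. Mantri. Tight query lower bounds for quantum sampling, with an application to certified randomness. arXiv:2610.06721.

[BMS16] M. J. Bremner, A. Montanaro, and D. J. Shepherd. Average-case complexity versus approximate simulation of commuting quantum computations. *Physical Review Letters* 117:080501, 2016.

[CC18] P. Clifford and R. Clifford. The classical complexity of boson sampling. SODA 2018.

[CGGHM25] B. Cavalar, E. Goldin, M. Gray, T. Hiroka, and T. Morimae. On cryptography and distribution verification, with applications to quantum advantage. ECCC Report 181, 2025.

[CGG+] B. Cavalar, E. Goldin, M. Gray, T. Hiroka, M.-H. Hsieh, and T. Morimae. Cryptographic conditions for efficient testing of distributions and quantum states. arXiv:2510.05028, revised version.

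[CGKM21] U. Chabaud, F. Grosshans, E. Kashefi, and D. Markham. Efficient verification of Boson Sampling. *Quantum*, 2021. arXiv:2006.03520.

[GC99] D. Gottesman and I. L. Chuang. Demonstrating the viability of universal quantum computation using teleportation and single-qubit operations. *Nature* 402, 1999.

[HILL99] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing* 28(4), 1999.

[HKEG19] D. Hangleiter, M. Kliesch, J. Eisert, and C. Gogolin. Sample complexity of device-independently certified "quantum supremacy". *Physical Review Letters* 122:210502, 2019.

[HLvA02] N. J. Hopper, J. Langford, and L. von Ahn. Provably secure steganography. CRYPTO 2002.

[KKR26] Y. T. Kalai, D. Khurana, and J. Raizes. The entire quantum computer on a classical leash. arXiv:2610.31775.

[KL83] R. M. Karp and M. Luby. Monte-Carlo algorithms for enumeration and reliability problems. FOCS 1983.

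[KPG99] A. Kipnis, J. Patarin, and L. Goubin. Unbalanced Oil and Vinegar signature schemes. EUROCRYPT 1999.

[Mor17] T. Morimae. Hardness of classically sampling the one-clean-qubit model with constant total variation distance error. *Physical Review A* 96:040302, 2017.

[SG22] D. Stilck França and R. García-Patrón. A game of quantum advantage: linking verification and simulation. *Quantum*, 2022. arXiv:2011.12173.

[Zha12] M. Zhandry. How to construct quantum random functions. FOCS 2012.
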